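# Continuous Control with Contexts, at the Optimal Rate for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual linear quadratic regulator (LQR) of Du, Wang, Wang and Yang (2019), an unknown linear decoder turns the context of an environment into its dynamics. Their regret bound after $K$ environments is $\widetilde O(\sqrt K)$ for every context distribution. We determine how the optimal regret depends on this distribution. Over a ball of decoders it is $K^\alpha$ up to logarithms, where $\alpha$ depends on the distribution only through the polynomial equations satisfied by its support. The possible values of $\alpha$ are exactly the rationals in $[0,1/2]$, and fully observed scalar systems realize all of them. A single algorithm, which solves only convex programs and knows neither the distribution nor $\alpha$, is optimal up to logarithms for every distribution. For example, learning to brake objects of one mass has regret $\widetilde\Theta(K^{2/5})$, while two different masses make the regret polylogarithmic.

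## 1 Introduction

A person who always pushes the same cart in the same way can hardly tell how much of its motion comes from inertia and how much from the push. A person who handles carts of several weights finds this out in the course of ordinary work. The variety of tasks should therefore affect how much an agent has to experiment.

Du et al. (2019) give a model in which this can be studied. Each episode brings an LQR instance with a context drawn from a distribution $\mu$, and one unknown decoder maps contexts to system matrices. Their regret bound does not distinguish one repeated environment from a rich population. This leaves a question:

<p align="center"><b>What property of the context distribution determines the cost of learning the decoder?</b></p>

We answer it in three parts.

- **One algorithm is optimal for every distribution.** Without knowing $\mu$, it comes within a factor $O(\log^6K)$ of the best agent designed for $\mu$. The constant does not depend on $\mu$.
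- **The rate is an algebraic property of the support.** We give a formula for the minimax regret. Its exponent is rational and depends on $\mu$ only through the polynomials that vanish on the support.
- **Every rational exponent in $[0,1/2]$ occurs.** One state, one input and unit costs suffice. The exponent $2/5$ already appears in the velocity equation from the experiments of Du et al.

The algorithm keeps a running bound on the regret of its greedy episodes and treats it as a budget. It probes the system when an impulse of that energy would substantially shrink its confidence set.

**Organization.** Section 2 reviews earlier results and Section 3 sets up the problem. Section 4 contains the algorithm and the theorems. Section 5 solves the braking example, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related Work

For a single unknown LQR, Abbasi-Yadkori and Szepesvári (2011) obtained square-root regret by optimism, and Mania et al. (2019) by certainty equivalence with input noise. Simchowitz and Foster (2020) and Cassel et al. (2020) proved matching lower bounds. Ziemann and Sandberg (2022) traced such bounds to optimal policies that are uninformative. Polylogarithmic regret is possible under identifiability conditions (Cassel et al., 2020; Vignola et al., 2026), including in continuous-time episodic problems (Basei et al., 2022; Szpruch et al., 2021). Liu (2026a) located the boundary between the two rates on shrinking neighborhoods of a nominal system.

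The closest work is Liu (2026b), on partially observed control along one trajectory without contexts. It shows that minimax regret on a fixed parameter set can have an intermediate rational exponent, and gives an example with exponent $1/3$. Its policy is tuned with the exponent, which is computed by quantifier elimination. That paper already compares gain differences, passive information and impulse responses, and derives rationality from semialgebraic geometry. The rationality statement in Theorem 4.2 is a contextual counterpart of its result. The new results here are optimality without knowledge of the rate or the distribution, the dependence on the support, and the converse that every rational exponent occurs, even with full observation.

Context diversity is known to help exploration in bandits (Hao et al., 2020) and multitask reinforcement learning (Xu et al., 2024). Foster et al. (2023) give general regret characterizations for a known model class. Our two-point benchmark follows Donoho and Liu (1991) and Cai and Low (2015). The budget rule borrows the rent-or-buy idea of Karlin et al. (1988). Identity (8) below is a form of the policy gradient formula of Fazel et al. (2018), and a related derivative appears in Simchowitz and Foster (2020).

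## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $\Lambda=\log(eK)$. Norms are Euclidean or Frobenius, and $\|\Delta\|_V^2=\operatorname{tr}(\Delta V\Delta^\top)$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the dimensions, horizon, costs, initial state and the bounds in Assumption 4.1. They never depend on $K$, and depend on $\mu$ only when a subscript says so.

**Finite Horizon Linear Quadratic Regulator.** Fix $H\ge2$. An episode of the system $M=[A,B]$ starts at $x_1=x_{\rm init}\in\mathbb R^d$ and follows
$$x_{h+1}=Ax_h+Bu_h+w_{h+1},\qquad u_h\in\mathbb R^{d'},\quad h\in[H-1].$$
Its cost is $\sum_{h\le H}x_h^\top Q_hx_h+\sum_{h<H}u_h^\top R_hu_h$, with known $Q_h\succeq0$ and $R_h\succ0$. Starting from $P_H=Q_H$, define
$$W_h=R_h+B^\top P_{h+1}B,\qquad G_h=-W_h^{-1}B^\top P_{h+1}A,$$
$$F_h=A+BG_h,\qquad P_h=Q_h+G_h^\top R_hG_h+F_h^\top P_{h+1}F_h.$$
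The policy $u_h=G_hx_h$ is optimal. By completing the square, the expected excess cost of any policy equals
$$\mathbb E\sum_{h<H}(u_h-G_hx_h)^\top W_h(u_h-G_hx_h).\tag{1}$$

**Learning to Control LQR with Contexts.** Before episode $k$ the agent sees a context $\zeta_k=(C_k,D_k)\in\mathbb R^{p\times d}\times\mathbb R^{p'\times d'}$, drawn independently from $\mu$. It then plays the system $M_{\Theta_*,\zeta_k}$, where
$$M_{\Theta,(C,D)}=\Theta\begin{bmatrix}C&0\\0&D\end{bmatrix}.$$
The decoder $\Theta_*$ is unknown and lies in a known set $\mathcal B\subset\mathbb R^{d\times(p+p')}$. Let $\mathrm{Regret}(\Theta_*\mid\zeta_{1:K})$ be the expected total excess cost given the contexts, and let $\mathrm{Regret}(\Theta_*)$ be its mean over the contexts.

**Definition 3.1 (Minimax regret of a context distribution).** Set
$$\mathcal R_K(\mu,\mathcal B)=\inf_{\rm agent}\ \sup_{\Theta\in\mathcal B}\mathrm{Regret}(\Theta).$$
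The infimum ranges over all randomized, history-dependent agents, which may know $\mu$, $\mathcal B$ and $K$.

**Three seminorms.** Put $U_1=x_{\rm init}$ and $U_h=I_d$ for $h\ge2$. For a perturbation $E=[E_A,E_B]$ of $M$, define
$$
\begin{aligned}
f_M(E)^2&=\sum_{h<H}\|(E_A+E_BG_h)U_h\|^2,\\
s_M(E)^2&=\sum_{h<H}\|E_B^\top P_{h+1}F_hU_h\|^2,\\
t_M(E)^2&=\|E_B\|^2+\sum_{l=0}^{H-3}\|E_AA^lB\|^2.
\end{aligned}\tag{2}
$$
Here $f$ measures the information about $E$ that optimal play gives for free. The quantity $s$ measures the sensitivity of the optimal policy to $E$, and $t$ measures what a test impulse reveals. For bounded $M$ we have $s_M\lesssim t_M$.

## 4 Main Algorithm

**Algorithm.** We use the ridge estimate of Du et al. Let $z_h^{(k)}=[C_kx_h^{(k)};D_ku_h^{(k)}]$ and
$$V^{(k)}=I+\sum_{n<k}\sum_{h<H}z_h^{(n)}z_h^{(n)\top},\qquad \Theta^{(k)}=\Big(\sum_{n<k}\sum_{h<H}x_{h+1}^{(n)}z_h^{(n)\top}\Big)(V^{(k)})^{-1}.$$
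The confidence sets are nested:
$$\mathcal C^{(k)}=\{\Theta\in\mathcal B:\ \|\Theta-\Theta^{(n)}\|_{V^{(n)}}^2\le c_1\Lambda\ \text{ for all }n\le k\}.$$
The constant $c_1$, and then the constant $c_2$ below, are chosen sufficiently large.

> **Algorithm 1: Greedy Control with Budgeted Probes**
>
> Set $r_1=1$. For $k=1,\dots,K$:
>
> 1. Observe $\zeta_k$. If $\mathcal C^{(k)}$ is empty, play zero inputs, set $r_{k+1}=r_k$ and skip the remaining steps.
> 2. Let $\widehat\Theta$ be the least-norm point of $\mathcal C^{(k)}$, and let $\widehat M=M_{\widehat\Theta,\zeta_k}$.
> 3. Consider the matrices inside the norms in (2), with $M=\widehat M$ and $E=M_{\Theta-\widehat\Theta,\zeta_k}$. Maximizing over $\Theta\in\mathcal C^{(k)}$, let $\varepsilon_k$ be the largest absolute entry of those in $f$ and $s$. Let $v_k$ be the largest absolute entry of those in $t$, and let $j\in[d']$ be its column.
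> 4. **Probe** if $r_kv_k^2>c_2\Lambda$: play $u_1=\sqrt{r_k}\,e_j$ followed by zeros, and set $r_{k+1}=r_k$.
> 5. Otherwise **act greedily**: play $u_h=G_h(\widehat M)x_h$, and set $r_{k+1}=r_k+\varepsilon_k^2$.

Every entry in Step 3 is affine in $\Theta$. That step therefore consists of $O(Hd(d+d'))$ linear optimizations over a convex set.

### 4.1 Algorithm Analysis

**Assumption 4.1.**

- The set $\mathcal B$ is nonempty, compact and convex, with $\|\Theta\|\le c_\Theta$ on $\mathcal B$.
- All contexts satisfy $\|C\|,\|D\|\le c_x$.
- The noise vectors are independent $N(0,I_d)$, independent of the contexts.

Du et al. bound the states and actions directly. We instead use Gaussian noise and unconstrained inputs.

**Theorem 4.1.** *For every $\mu$, $K$ and $\Theta_*\in\mathcal B$, Algorithm 1 satisfies*
$$\mathrm{Regret}(\Theta_*)\lesssim\Lambda^6\Big(1+\sup_{\Theta'\in\mathcal B}\mathcal R_K(\mu,\{\Theta_*,\Theta'\})\Big)\le\Lambda^6\big(1+\mathcal R_K(\mu,\mathcal B)\big).$$

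The algorithm thus competes with an agent that knows $\mu$ and only has to deal with the true decoder and its hardest single alternative.

We next evaluate the benchmark. For $\Theta\in\mathcal B$ and $\Delta\in\mathcal B-\Theta$, let $\bar f^2=\mathbb E_{\zeta\sim\mu}f_{M_{\Theta,\zeta}}(M_{\Delta,\zeta})^2$, and define $\bar s$ and $\bar t$ in the same way. Set
$$\rho_K=\sup_{\Theta,\Delta}\ \min\Big\{K\bar s^2,\ \frac{\bar s^2}{\bar f^2},\ \sqrt K\,\frac{\bar s}{\bar t}\Big\},\tag{3}$$
where the minimum is $0$ if $\bar s=0$. The three terms correspond to ignoring $\Delta$, learning it from ordinary play, and learning it by probing.

**Theorem 4.2.** *For every $\mu$,*
$$1+\rho_K\lesssim_\mu1+\mathcal R_K(\mu,\mathcal B)\lesssim_\mu\Lambda^6(1+\rho_K).\tag{4}$$
*If $\mathcal B$ is semialgebraic, for example a ball or a polytope, then:*

1. *$1+\rho_K\asymp_{\mu,\mathcal B}K^{\alpha(\mu)}$ for a rational number $\alpha(\mu)\in[0,1/2]$.*
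2. *There is a degree $\ell=\ell(d,d',H)$ such that $\alpha(\mu)=\alpha(\mu')$ whenever the same polynomials of degree at most $\ell$ vanish on the supports of $\mu$ and $\mu'$.*

In particular, all distributions with a density have the same exponent, and reweighting the contexts never changes it.

**Theorem 4.3.** *Let $d=d'=1$ and $Q_h=R_h=x_{\rm init}=1$. For $H=2$, every rational in $(0,1/2)$ equals $\alpha(\mu)$ for some finitely supported $\mu$ and some full-dimensional Euclidean ball $\mathcal B$. For each $H\ge3$, the same holds for every rational in $(0,2/5)$.*

Section 5 supplies the exponents $0$ and $1/2$. **The set of possible exponents is therefore exactly $\mathbb Q\cap[0,1/2]$.**

Theorem 4.1 follows from two bounds that hold for each individual context sequence. Given a decoder $\Theta$, write $f_k(\Delta)=f_{M_{\Theta,\zeta_k}}(M_{\Delta,\zeta_k})$, and likewise $s_k(\Delta)$ and $t_k(\Delta)$. Call an interval $J\subset[K]$ *$y$-hard for $\Delta$* if
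$$\sum_{k\in J}f_k(\Delta)^2\le1,\qquad\sum_{k\in J}s_k(\Delta)^2\ge y,\qquad y\max_{k\in J}t_k(\Delta)^2\le1.$$
Let $\omega(\Theta,\Delta)$ be the largest such $y$ over intervals starting at $1$, or $0$ if there is none. Let $\omega^+(\Theta)$ be the supremum of such $y$ over all intervals and all $\Delta\in\mathcal B-\Theta$.

**Proposition 4.1.** *For every context sequence, Algorithm 1 has* $\mathrm{Regret}(\Theta_*\mid\zeta_{1:K})\lesssim\Lambda^5(1+\omega^+(\Theta_*))$.

**Proposition 4.2.** *There is a constant $\lambda\in(0,1]$ such that, for every context sequence, every agent, and all $\Theta,\Theta+\Delta\in\mathcal B$,*
$$\omega(\Theta,\Delta)\lesssim1+\mathrm{Regret}(\Theta\mid\zeta_{1:K})+\mathrm{Regret}(\Theta+\lambda\Delta\mid\zeta_{1:K}).$$

## 5 An Example

Du et al. simulate objects whose mass $m\in[0.1,10]$ is the context. We take their velocity equation, give the agent the task of bringing the object to rest, and compute the regret analytically. Let
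$$x_{h+1}=\theta_1x_h+\theta_2u_h/m+w_{h+1},\qquad(\theta_1,\theta_2)\in\mathcal B=[0,1]\times[1,2],$$
with $Q_h=R_h=x_{\rm init}=1$ and $(C,D)=(1,1/m)$.

**Theorem 5.1.** *Let the mass be $m_1$ or $m_2$ with equal probability, and put $\sigma=|m_1-m_2|\ge0$. Uniformly in the masses,*
$$1+\mathcal R_K=\begin{cases}\widetilde\Theta(\min\{K^{1/2},\sigma^{-2}\}),&H=2,\\[2pt] \widetilde\Theta(\min\{K^{2/5},\sigma^{-2}\}),&H\ge3.\end{cases}$$
*Moreover, every mass distribution other than a point mass has exponent $0$.*

*Proof.* Let $\iota=1$ if $H\ge3$ and $\iota=0$ if $H=2$. Any bounded scalar system with unit costs has $P_H=1$ and, for $h<H$,
$$F_h=\frac{A}{1+B^2P_{h+1}},\qquad P_h-1\asymp A^2,\qquad G_h-G_{H-1}=-\frac{AB(P_{h+1}-1)}{(1+B^2P_{h+1})(1+B^2)}.$$
Consequently
$$s\asymp|AE_B|,\qquad f\asymp\Big|E_A-\frac{AB}{1+B^2}E_B\Big|+\iota|A^3BE_B|,\qquad t\asymp|E_B|+\iota|BE_A|.\tag{5}$$

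Put $\psi(m)=\theta_2/(m^2+\theta_2^2)$. Since $|\psi(m_1)-\psi(m_2)|\asymp\sigma$, we get $\bar s\asymp|\theta_1\Delta_2|$, $\bar t\gtrsim|\Delta_2|$ and
$$\bar f\asymp|\Delta_1-\theta_1\Delta_2\psi(m_1)|+|\theta_1\Delta_2|(\sigma+\iota\theta_1^2).$$
Hence $\rho_K\lesssim\sup_{\theta_1}\min\{(\sigma+\iota\theta_1^2)^{-2},\sqrt K\theta_1\}$, which has the stated order.

To attain this order, take $\Theta=(\theta_1,1)$ with $\theta_1=K^{-\iota/10}/2$, and $\Delta=(\theta_1\psi(m_1),1)$. Then $\Theta+\Delta\in\mathcal B$, $\bar t\asymp1$, and the first term of $\bar f$ vanishes. Now apply (4), whose constants are uniform over distributions on two equally likely points (Appendix A.5).

For a general mass distribution, (5) gives $\bar f^2\gtrsim\bar s^2\operatorname{Var}\psi(m)$. If $m$ is not constant, this variance is positive and continuous in $\theta_2\in[1,2]$. So $\rho_K$ is bounded. ∎

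With one mass and $H\ge3$, the hardest decoder moves with $K$. It has $\theta_1\asymp K^{-1/10}$, where the optimal gains vary too little over the episode to reveal $\theta_2$ quickly. A second mass supplies the missing variation.

## 6 Conclusion

We have determined the minimax regret of contextual LQR for every bounded context distribution, up to logarithms, and attained it with one algorithm. The results concern growth in $K$. We have not optimized the logarithms or tracked the constants, which may be exponential in $H$. Our construction realizes exponents in $(2/5,1/2)$ only for $H=2$, and we do not know whether scalar systems with unit costs realize them at longer horizons.

## Appendix A. Proof of Main Results

We first derive Theorem 4.1 from the two propositions.

*Proof of Theorem 4.1.* Let $\bar\omega=\sup_{\Delta\in\mathcal B-\Theta_*}\mathbb E\,\omega(\Theta_*,\Delta)$. Averaging Proposition 4.2 over the contexts gives
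$$\bar\omega\lesssim1+\sup_{\Theta'\in\mathcal B}\mathcal R_K(\mu,\{\Theta_*,\Theta'\}).$$
By Proposition 4.1, it suffices to show that $\mathbb E\,\omega^+(\Theta_*)\lesssim\Lambda(1+\bar\omega)$.

Put $y=2\bar\omega+1$, and let $c_s$ be a constant bounding every $s_k(\Delta)^2$. Fix $\Delta$ and a starting episode. From there, cut the episodes into consecutive blocks, ending each block as soon as its sum of $s_k(\Delta)^2$ reaches $y$.

The endpoints are stopping times and the contexts are i.i.d. Given the earlier blocks, the probability that the next one ends by episode $K$ and is $y$-hard is therefore at most $\Pr[\omega(\Theta_*,\Delta)\ge y]\le1/2$. Each block has sum at most $y+c_s$. So an $n(y+c_s)$-hard interval with this starting point contains the first $n$ blocks, and all of them are $y$-hard. Such an interval exists with probability at most $2^{-n}$.

Let $\mathcal N$ be a $(c/K)$-net of $\mathcal B-\Theta_*$, with $c$ small and $\log|\mathcal N|\lesssim\Lambda$. Suppose an interval is $y'$-hard for $\Delta$ with $y'\ge1$. Necessarily $y'\le c_sK$. The nearest $\Delta'\in\mathcal N$ then satisfies, on that interval,
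$$\textstyle\sum f_k(\Delta')^2\le4,\qquad\sum s_k(\Delta')^2\ge y'/4,\qquad\max t_k(\Delta')^2\le4/y'.$$
So the interval is $(y'/16)$-hard for $\Delta'/2$, which lies in $\mathcal B-\Theta_*$ by convexity. A union bound gives
$$\Pr[\omega^+(\Theta_*)>16n(y+c_s)]\le K|\mathcal N|2^{-n}.$$
Integrating this tail completes the proof. ∎

With $\omega_K=\sup_{\Theta,\Delta}\mathbb E\,\omega(\Theta,\Delta)$, the same argument gives
$$1+\omega_K\lesssim1+\mathcal R_K(\mu,\mathcal B)\lesssim\Lambda^6(1+\omega_K).\tag{6}$$

### A.1 Useful Concentration Bounds

**Theorem A.1** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 2). *Let $y_n=\theta^\top z_n+\eta_n$, with predictable $z_n$ and conditionally standard Gaussian $\eta_n$. Let $V_n=I+\sum_{l\le n}z_lz_l^\top$ and $\hat\theta_n=V_n^{-1}\sum_{l\le n}z_ly_l$. With probability at least $1-\delta$, for all $n$,*
$$\|V_n^{1/2}(\hat\theta_n-\theta)\|\le\|\theta\|+\sqrt{\log\det V_n+2\log(1/\delta)}.$$

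**Lemma A.1.** *Let the matrices $L_h$ be chosen before an episode starts. Under any policy, conditionally on the past,*
$$\mathbb E\exp\Big(-\sum_{h<H}\|L_hx_h\|^2\Big)\le\Big(1+2\sum_{h<H}\|L_hU_h\|^2\Big)^{-1/2}.$$
*For deterministic matrices, the same bound holds with both sums running over several episodes.*

*Proof.* A standard normal $g$ satisfies $\mathbb Ee^{-(a+\sigma g)^2}\le(1+2\sigma^2)^{-1/2}$ for every $a$. Also $\prod(1+2y_i)\ge1+2\sum y_i$ for $y_i\ge0$. By a singular value decomposition, the factor for a step $h\ge2$ has conditional mean at most $(1+2\|L_h\|^2)^{-1/2}$. For $h=1$, use $e^{-y}\le(1+2y)^{-1/2}$. Condition successively and apply the product inequality again. ∎

### A.2 A Global Linearization

Let $\Psi(M)=(G_hU_h,F_hU_h)_{h<H}$ and $\Gamma_j(M)=(A^lBe_j)_{l=0}^{H-2}$. Let $t_M^{(j)}$ be $t_M$ computed from the $j$-th columns only. Primes denote quantities of a second system $M'$.

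**Lemma A.2.** *Let $M$ and $M'=M+E$ lie in a fixed bounded set, and put $g^2=\sum_{h<H}\|(G_h'-G_h)U_h\|^2$. Then*
$$\|\Psi(M')-\Psi(M)\|\asymp g+f_M(E)\asymp s_M(E)+f_M(E),\qquad\|\Gamma_j(M')-\Gamma_j(M)\|\asymp t_M^{(j)}(E).\tag{7}$$

The perturbation $E$ need not be small.

*Proof.* All Riccati quantities are bounded, and $W_h'\succeq R_h$. Put $Z_h=E_A+E_BG_h$. The first comparison follows from $F_h'-F_h=Z_h+B'(G_h'-G_h)$.

Since $R_hG_h=-B^\top P_{h+1}F_h$ and $A'+B'G_h=F_h+Z_h$,
$$W_h'(G_h-G_h')=E_B^\top P_{h+1}F_h+B'^\top(P_{h+1}'-P_{h+1})F_h+B'^\top P_{h+1}'Z_h.\tag{8}$$
Completing the square gives
$$P_h'-P_h=(F_h+Z_h)^\top P_{h+1}'(F_h+Z_h)-F_h^\top P_{h+1}F_h-(G_h-G_h')^\top W_h'(G_h-G_h').$$
Write $g_h=\|(G_h'-G_h)U_h\|$. Because $P_H'=P_H$ and $U_l=I$ for $l\ge2$, backward induction yields
$$\|P_{h+1}'-P_{h+1}\|\lesssim f_M(E)+\sum_{l>h}g_l.$$
Multiply (8) on the right by $U_h$. This gives both $s_M(E)\lesssim g+f_M(E)$ and $g_h\lesssim s_M(E)+f_M(E)+\sum_{l>h}g_l$. Another backward induction proves the second comparison.

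Finally, $X_l=A'^lB'-A^lB$ satisfies $X_0=E_B$ and $X_{l+1}=A'X_l+E_AA^lB$. Column by column, this is a bounded triangular transformation with bounded inverse, which proves the last comparison. ∎

### A.3 Proof of Proposition 4.1

Fix the contexts. The seminorms $f_k,s_k,t_k$ are taken at $\Theta_*$. We always have $\varepsilon_k\lesssim1$, and hence $r_k\lesssim K$. Every episode thus has conditional expected excess cost $O(K)$. An event of probability $O(K^{-2})$ contributes $O(1)$ to the expected sum of these conditional costs, and can be discarded.

**Step 1: a good event.** In a greedy episode, let $\hat f_k$ be $f_k$ with the played gains in place of the optimal ones. With probability $1-O(K^{-2})$, the following hold.

(a) All noise vectors have $\|w\|^2\lesssim\Lambda$. Hence all $\|z\|^2\lesssim K$, and $\log\det V^{(K+1)}\lesssim\Lambda$.

(b) $\Theta_*\in\mathcal C^{(k)}$ for all $k$.

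(c) For all $n\le K$ and $\|\Delta\|\le2c_\Theta$, we have $\sum_{k<n\text{ greedy}}\hat f_k(\Delta)^2\lesssim\|\Delta\|_{V^{(n)}}^2+\Lambda$.

Part (a) is a Gaussian tail bound, and its constants do not depend on $c_1$ or $c_2$. Part (b) follows for large $c_1$ by applying Theorem A.1 to each row.

For (c), fix $\Delta$. Since $\hat f_k(\Delta)$ is bounded, Lemma A.1 shows that for a small constant $c>0$,
$$\exp\sum_{k<n\text{ greedy}}\Big(c\hat f_k(\Delta)^2-\sum_h\|\Delta z_h^{(k)}\|^2\Big)$$
is a supermartingale in $n$. Apply Markov's inequality and a union bound over $n$ and a $K^{-2}$-net. Under (a), the seminorms $(\sum\hat f_k^2)^{1/2}$ and $\|\cdot\|_{V^{(n)}}$ are $O(K)$-Lipschitz, so the bound extends to all $\Delta$.

We work on this event from now on. Put $\mathcal D_k=\mathcal C^{(k)}-\Theta_*$. These sets decrease with $k$, and $\|\Delta\|_{V^{(k)}}^2\le4c_1\Lambda$ on $\mathcal D_k$.

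The radius of a set about any one of its points is within a factor two of its diameter. Apply this to the images of $\mathcal C^{(k)}$ under $\Psi(M_{\cdot,\zeta_k})$ and $\Gamma_j(M_{\cdot,\zeta_k})$, using both $\widehat\Theta$ and $\Theta_*$ as centers. Lemma A.2 gives
$$\varepsilon_k^2\asymp\sup_{\mathcal D_k}(s_k^2+f_k^2),\qquad v_k\asymp\sup_{\mathcal D_k}t_k\asymp\sup_{\mathcal D_k}t_k^{(j)},\tag{9}$$
where $j$ is the column chosen by the algorithm. It also shows that the greedy gains $\widehat G_h$ satisfy
$$\sum_h\|(\widehat G_h-G_h)U_h\|^2\lesssim\varepsilon_k^2.\tag{10}$$

**Step 2: there are $O(\Lambda)$ probes.** In a probe, $x_h=\sqrt{r_k}A^{h-2}Be_j+O(\sqrt\Lambda)$ for $h\ge2$. Therefore, for $\Delta\in\mathcal D_k$,
$$\sum_h\|\Delta z_h^{(k)}\|^2\ge\tfrac12r_kt_k^{(j)}(\Delta)^2-O(\Lambda).$$
By (9) and the probing rule, if $c_2$ is large then some $\Delta\in\mathcal D_k$ makes the right side at least $4c_1\Lambda$. For this nonzero $\Delta$ we have $\|\Delta\|_{V^{(k+1)}}^2\ge2\|\Delta\|_{V^{(k)}}^2$. Since $V^{(k+1)}\succeq V^{(k)}$, the determinant at least doubles. By (a), this happens $O(\Lambda)$ times.

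Let $r=r_{K+1}$. A probe has conditional expected excess cost $O(r)$. A greedy episode has conditional expected excess cost $O(\varepsilon_k^2)$, by (1) and (10). The total is $O(\Lambda r)$, so it remains to prove
$$r\lesssim\Lambda^4(1+\omega^+).\tag{11}$$

**Step 3: greedy play collects the information of optimal play.** Let $\Delta\in\mathcal D_n$, and let $k\le n$ be greedy. Since $\mathcal D_n\subset\mathcal D_k$, the probing rule and (9) give
$$t_k(\Delta)^2\lesssim\Lambda/r_k.\tag{12}$$
By (10), $f_k(\Delta)\lesssim\hat f_k(\Delta)+t_k(\Delta)\varepsilon_k$. Also $\varepsilon_k^2/r_k\lesssim\log(r_{k+1}/r_k)$, because the left side is bounded. Using (c), and bounding the term $k=n$ by a constant, we obtain
$$\sum_{k\le n\text{ greedy}}f_k(\Delta)^2\lesssim\Lambda+\Lambda\log r\lesssim\Lambda^2.\tag{13}$$

**Step 4: a large budget certifies a hard interval.** We may assume $r>\omega^+$. Let $\mathcal T$ be the set of greedy episodes with $r_k\ge r/2$. Then $\sum_{k\in\mathcal T}\varepsilon_k^2\ge r/2-O(1)$. By Step 2, $\mathcal T$ is a union of $O(\Lambda)$ intervals.

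Fix $n\in\mathcal T$ and $\Delta\in\mathcal D_n$. Put $\Delta'=c\Delta/\Lambda$ for a small constant $c$, so that $\Delta'\in\mathcal B-\Theta_*$. Let $J$ be one of the intervals, truncated at $n$. By (12) and (13), $J$ is $\min\{r,\sum_Js_k(\Delta')^2\}$-hard for $\Delta'$. Since $r>\omega^+$, it follows that $\sum_Js_k(\Delta')^2\le\omega^+$. Summing over the intervals and adding (13),
$$\|\Delta\|^2+\sum_{k\in\mathcal T,\,k\le n}\big(s_k(\Delta)^2+f_k(\Delta)^2\big)\lesssim\Lambda^3(1+\omega^+).\tag{14}$$

Let $N_k$ be the matrix of the quadratic form $s_k^2+f_k^2$, and let $Y_n=I+\sum_{k\in\mathcal T,k\le n}N_k$. By (9) and (14),
$$\varepsilon_n^2\lesssim\Lambda^3(1+\omega^+)\operatorname{tr}(Y_n^{-1}N_n)\le\Lambda^3(1+\omega^+)\log\frac{\det Y_n}{\det(Y_n-N_n)}.$$
Summed over $n\in\mathcal T$, the logarithms telescope to $O(\Lambda)$. This proves (11). ∎

### A.4 Proof of Proposition 4.2

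We first bound the information in one episode of a system $M$. Put $\nu_h=u_h-G_hx_h$. Let $(x_h^0,u_h^0)$ be the optimal trajectory driven by the same noise, and let $(\tilde x_h,\tilde u_h)$ be the actual trajectory minus this one. Then
$$\tilde x_1=0,\qquad\tilde x_{h+1}=A\tilde x_h+B\tilde u_h,\qquad\tilde u_h=G_h\tilde x_h+\nu_h.$$
Hence $\sum\|\tilde u_h\|^2\lesssim\sum\|\nu_h\|^2$. For any perturbation $E$,
$$E_Ax_h+E_Bu_h=(E_A+E_BG_h)x_h^0+E_B\tilde u_h+\sum_{l=0}^{h-2}E_AA^lB\tilde u_{h-1-l}.$$
Since $x_1^0=x_{\rm init}$ and each $x_h^0$ has bounded second moment,
$$\mathbb E\sum_{h<H}\|E_Ax_h+E_Bu_h\|^2\lesssim f_M(E)^2+t_M(E)^2\,\mathbb E\sum_{h<H}\|\nu_h\|^2.\tag{15}$$

Now let $[n]$ be $y$-hard for $\Delta$, with $y=\omega(\Theta,\Delta)>0$. We may assume $\mathrm{Regret}(\Theta\mid\zeta_{1:K})\le y$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $n$ episodes under $\Theta$ and $\Theta+\lambda\Delta$. The chain rule for relative entropy, (15) and (1) give
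$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\frac{\lambda^2}2\,\mathbb E\sum_{k\le n}\sum_{h<H}\|\Delta z_h^{(k)}\|^2\lesssim\lambda^2\Big(\sum_{k\le n}f_k(\Delta)^2+y\max_{k\le n}t_k(\Delta)^2\Big)\le2\lambda^2.$$
By Pinsker's inequality, a small constant $\lambda$ makes the total variation distance at most $1/2$.

Let $G_{kh}$ and $G_{kh}'$ be the optimal gains under the two decoders. With sums over $k\le n$ and $h<H$, put
$$g^2=\sum\|(G_{kh}'-G_{kh})U_h\|^2,\qquad X=\sum\|(G_{kh}'-G_{kh})x_h^{(k)}\|^2,\qquad L=\sum\|u_h^{(k)}-G_{kh}x_h^{(k)}\|^2.$$
Define $L'$ like $L$, with $G'$ in place of $G$. Lemma A.2 gives $\lambda^2y\lesssim g^2+\lambda^2$, so it suffices to bound $g^2$. Assume $g>0$.

Lemma A.1 gives $\mathbb Ee^{-64X/g^2}\le129^{-1/2}$, so $\mathbb P[X\le g^2/64]\le e/\sqrt{129}<1/4$. Since $X\le2L+2L'$,
$$\mathbb P[L>g^2/256]+\mathbb P'[L'>g^2/256]\ge\tfrac34-\tfrac12.$$
Thus $\mathbb EL+\mathbb E'L'\ge g^2/1024$. By (1), the left side is at most a constant times the sum of the two regrets. ∎

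### A.5 Proof of Theorem 4.2

**Step 1: clearing denominators.** The entries of $P_h$, $G_h$ and $F_h$ are rational functions of $M$ with a common polynomial denominator that is positive everywhere. This follows by backward induction: if $P_{h+1}=\widetilde P/q$ with $q>0$, then inverting $W_h$ introduces only the denominator $\det(qR_h+B^\top\widetilde PB)>0$.

Multiplying the matrices in (2) by a suitable positive polynomial in $M$ therefore makes their entries polynomial. By compactness, this changes $f,s,t$ by bounded factors. After we substitute $M_{\Theta,\zeta}$ and $M_{\Delta,\zeta}$, the entries are polynomials in $(\Theta,\Delta,\zeta)$, of degree at most some $\ell(d,d',H)$ in $\zeta$.

On polynomials of degree at most $\ell$, the $L^2(\mu)$ seminorm and the supremum over the support of $\mu$ have the same kernel. Seminorms on a finite-dimensional space with the same kernel are equivalent. So there is $\kappa=\kappa(\mu)\ge1$ such that, for all $\Theta,\Delta$ and all contexts in the support,
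$$f_k^2\le\kappa\bar f^2,\qquad s_k^2\le\kappa\bar s^2,\qquad t_k^2\le\kappa\bar t^2.\tag{16}$$

**Step 2: proof of (4).** By (6), it suffices to compare $\omega_K$ with $\rho_K$. Fix $\Theta,\Delta$ with $\bar s>0$, so that also $\bar t>0$. Pairs with $\bar s=0$ contribute zero to both quantities.

For the lower bound, let $\lambda^2=\min\{1,(\kappa K\bar f^2)^{-1},(\sqrt K\bar s\bar t)^{-1}\}$. By (16), $\sum_{k\le K}f_k(\lambda\Delta)^2\le1$ and
$$\frac1{\max_kt_k(\lambda\Delta)^2}\ge\frac{K\lambda^2\bar s^2}\kappa\ge\frac1{\kappa^2}\sum_{k\le K}s_k(\lambda\Delta)^2.$$
Hence $\mathbb E\,\omega(\Theta,\lambda\Delta)\ge K\lambda^2\bar s^2/\kappa^2$, which gives $\omega_K\ge\kappa^{-3}\rho_K$.

For the upper bound, extend the contexts to an infinite i.i.d. sequence. Let $\tau$ be the first $k$ with $t_k^2\ge\bar t^2/2$. By (16), $\mathbb E\tau\le2\kappa$. Let $N$ be the largest $n\in\{0,\dots,K\}$ with $\sum_{k\le n}f_k^2\le1$. Wald's identity, applied when this sum first exceeds $1$, gives $\mathbb EN\le\min\{K,\bar f^{-2}+\kappa\}$. Separating intervals that end before $\tau$ from the rest,
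$$\omega(\Theta,\Delta)\le c_s\tau+\min\{\kappa N\bar s^2,\ 2\bar t^{-2}\}.$$
Take expectations and use $\min\{K\bar s^2,\bar t^{-2}\}\le\sqrt K\bar s/\bar t$. This gives $\omega_K\lesssim\kappa^2(1+\rho_K)$.

The constants in (4) thus depend on $\mu$ only through $\kappa$. For two equally likely contexts, $\kappa=2$ works.

**Step 3: the exponent.** Define $\tilde\rho(K)\asymp\rho_K$ by (3), for real $K\ge1$, using the seminorms with cleared denominators. Their mean squares $\tilde f^2,\tilde s^2,\tilde t^2$ are polynomials in $(\Theta,\Delta)$, with coefficients determined by finitely many moments of $\mu$. The value $\tilde\rho(K)$ is the supremum of those $y\ge0$ for which some $\Theta,\Theta+\Delta\in\mathcal B$ satisfy
$$y\le K\tilde s^2,\qquad y\tilde f^2\le\tilde s^2,\qquad y^2\tilde t^2\le K\tilde s^2.$$
By the Tarski–Seidenberg theorem, $1+\tilde\rho$ is semialgebraic. By Puiseux expansion, a positive semialgebraic function on $[1,\infty)$ is asymptotic to $cK^\alpha$ for some $c>0$ and $\alpha\in\mathbb Q$ (see Bochnak et al., 1998, for both facts). Since $\bar s\lesssim\bar t$, we have $1\le1+\tilde\rho\lesssim\sqrt K$, so $\alpha\in[0,1/2]$.

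Finally, suppose that the same polynomials of degree at most $\ell$ vanish on the supports of $\mu$ and $\mu'$. Then the two $L^2$ seminorms are equivalent on polynomials of that degree. Each of $\bar f,\bar s,\bar t$ changes by a bounded factor, uniformly in $(\Theta,\Delta)$, and so does $\rho_K$. ∎

## Appendix B. Concrete Choice of the Contexts

We prove Theorem 4.3. Fix integers $a\ge2$ and $b\ge1$, and put $\gamma=b/a+\iota/2$, with $\iota$ as in Section 5. We construct a problem with exponent $1/(2+\gamma)$. Since $b/a$ can be any positive rational, this covers both claimed ranges.

**The construction.** Let $\phi(B)=B+1/B$ and $J=\{\pm1,\dots,\pm(a+1)\}$. Define $\pi\in\mathbb R^J$ by the partial fraction expansion
$$\frac{\tau^a}{\prod_{j\in J}(\tau+j)}=\sum_{j\in J}\frac{\pi_j}{\tau+j}.$$
The left side is $O(\tau^{-3})$ at infinity, so $\sum\pi_j=\sum j\pi_j=0$. In particular, the hyperplane $\mathcal U=\pi^\perp$ contains the all-ones vector $\mathbf 1$.

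For $\xi\in\mathbb R^J$ write $\langle\xi\rangle=(\xi_1+\xi_{-1})/2$. The vector $\Phi(\eta,\eta_0)=(\phi(\eta+j\eta_0))_{j\in J}$ satisfies
$$\pi^\top\Phi=\frac{(\eta/\eta_0)^a}{\eta_0\prod_j(\eta/\eta_0+j)},\qquad\langle\Phi\rangle=\eta\Big(1-\frac1{\eta_0^2-\eta^2}\Big).$$
So for $|\eta|\le1/4$ and $|\eta_0-2|\le1/4$,
$$|\pi^\top\Phi|\asymp|\eta|^a,\qquad|\langle\Phi\rangle|\asymp|\eta|.\tag{17}$$

The first block of the decoder is $(\xi^0,\xi^1,\dots,\xi^b)\in\mathbb R\times\mathcal U^b$, written in an orthonormal basis. The second block is $(\eta_0,\dots,\eta_{b+1})$. Let $\mathcal B$ be the ball of radius $1/4$ about the point with $\xi^0=1$, $\eta_0=2$ and all other coordinates zero.

A context is a pair of linear functionals, one on each block, so we may specify it by the system $(A,B)$ that it produces. Let $\mu$ be uniform on the following contexts, where $\nu\in[b]$ and $j\in J$.

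| Family | $(A,B)$ |
|---|---|
| I | $(\xi^\nu_j,\ \eta_\nu+j\eta_0)$ |
| II | $(\langle\xi^\nu\rangle,\ \eta_{\nu+1}+\eta_0)$ |
| III | $(\xi_j^\nu-\xi_1^1,\ 0)$, $\ (\xi^0,\ 0)$, $\ (\xi^0,\ \eta_0)$ |

As $\mu$ is finitely supported, $\bar f,\bar s,\bar t$ are comparable to the maxima of (5) over these contexts. In each context, $B$ is either identically zero or bounded away from zero. In the second case, the first term of $f$ in (5) is comparable to $|\phi(B)E_A-AE_B|$.

**Upper bound on $\rho_K$.** Write $\Delta=(\dot\xi,\dot\eta)$ and $y=\dot\xi_1^1$. Assume that $\bar s>0$ and that $\delta=\bar f/\bar s$ is below a small constant. Otherwise the minimum in (3) is $O(1)$.

Family III gives $\dot\xi_j^\nu=y+O(\bar f)$, $\dot\xi^0=O(\bar f)$ and $\dot\eta_0=O(\bar f)$. Families I and II then give
$$\dot\eta_\nu\xi^\nu=y\,\Phi(\eta_\nu,\eta_0)+O(\bar f),\qquad\dot\eta_{\nu+1}\langle\xi^\nu\rangle=y\,\phi(\eta_{\nu+1}+\eta_0)+O(\bar f).\tag{18}$$
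These relations imply $\bar s\lesssim|y|+\bar f$. Hence $\bar s\lesssim|y|$ and $\bar f\lesssim\delta|y|$.

Apply $\pi^\top$ to the first relation in (18). Since $\xi^\nu\in\mathcal U$, (17) gives $|\eta_\nu|\lesssim\delta^{1/a}$. Applying $\langle\cdot\rangle$ to the same relation gives $|\dot\eta_\nu\langle\xi^\nu\rangle|\lesssim\delta^{1/a}|y|$. The second relation gives $|\dot\eta_{\nu+1}\langle\xi^\nu\rangle|\asymp|y|>0$. Therefore
$$|\dot\eta_\nu|\lesssim\delta^{1/a}|\dot\eta_{\nu+1}|\qquad\text{for all }\nu\in[b].$$

Also $|y|\asymp|\dot\eta_1\xi_1^1|$ by (18). If $H\ge3$, the second term of $f$ in (5) gives $|\xi_1^1|^3|\dot\eta_1|\lesssim\bar f$, so $|\xi_1^1|\lesssim\delta^{1/2}$. If $H=2$, we use $|\xi_1^1|\lesssim1$. In both cases,
$$\bar s\lesssim|\xi_1^1|\,\delta^{b/a}|\dot\eta_{b+1}|\lesssim\delta^\gamma\bar t.$$
It follows that
$$\rho_K\lesssim1+\sup_{\delta>0}\min\{\delta^{-2},\sqrt K\delta^\gamma\}\asymp K^{1/(2+\gamma)}.$$

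**Lower bound on $\rho_K$.** For large $K$, put $\delta=K^{-1/(4+2\gamma)}$ and $\epsilon=\delta^{1/a}$. Let $\Phi'$ be the orthogonal projection of $\Phi=\Phi(\epsilon,2)$ onto $\mathcal U$. By (17), $\|\Phi'-\Phi\|\asymp\delta$. Since $a\ge2$, the number $\chi=\langle\Phi'\rangle/\phi(2+\epsilon)$ satisfies $\chi\asymp\epsilon$.

For a small constant $c_0$, put $y=c_0^2\delta^{\iota/2}\chi^b\asymp\delta^\gamma$. Choose the following coordinates, where $\nu\ge1$:
$$
\begin{aligned}
\Theta:&\quad\xi^0=1,&&\eta_0=2,&&\xi^\nu=c_0\delta^{\iota/2}\chi^{\nu-1}\Phi',&&\eta_\nu=\epsilon,\\
\Delta:&\quad\dot\xi^0=0,&&\dot\eta_0=0,&&\dot\xi^\nu=y\mathbf 1,&&\dot\eta_\nu=c_0\chi^{b+1-\nu}.
\end{aligned}
$$
Both $\Theta$ and $\Theta+\Delta$ lie in $\mathcal B$. We have $\dot\eta_\nu\xi^\nu=y\Phi'$ and $\dot\eta_{\nu+1}\langle\xi^\nu\rangle=y\phi(2+\epsilon)$.

The first term of $f$ in (5) is therefore $O(\delta y)$ on Family I and zero on Families II and III. If $H\ge3$, the second term is $O(\delta y)$ on Families I and II, where $A^2\lesssim\delta$, and zero on Family III. Hence
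$$\bar s\asymp\delta^\gamma,\qquad\bar f\lesssim\delta^{1+\gamma},\qquad\bar t\asymp1.$$
All three terms in (3) are at least a constant times $\delta^{-2}=K^{1/(2+\gamma)}$. Together with the upper bound, this gives $\alpha(\mu)=1/(2+\gamma)$. ∎
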